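# Minimax tests of optimality and optimal values for treatment regimes with discrete covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much data is needed to test whether a given treatment regime is optimal, and to estimate the best attainable value, when the covariate takes $d$ values at each of $H$ stages. The data are $n$ i.i.d. trajectories with bounded outcomes, $K$ arms, and unknown propensities at least $\epsilon$. For fixed $H$, $K$ and $\epsilon$, the smallest regret that can be uniformly distinguished from zero has order

$$
\min\Big\{1,\ \frac{d}{n\log(ed)}+\sqrt{\frac{d}{n\log^3(ed)}}\Big\}\ \text{ if } H=1,
\qquad
\min\Big\{1,\ \sqrt{\frac{d}{n\log(ed)}}\Big\}\ \text{ if } H\ge2 .
$$

The minimax squared risk for the optimal value has order $\min\{1,d/(n\epsilon^H\log(ed))\}$, with constants depending only on $H$ and $K$. Testing can therefore be much easier than estimation at one stage, and it is no easier at two or more. The upper bound for estimation holds for every backward recursion with sup-norm nonexpansive aggregators, including zero-sum Markov games. It is attained by a high-order jackknife of smoothed value iteration, whose bias is controlled by letting the Poisson sample size be a complex number.

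## 1 Introduction

An analyst with observational data and a treatment regime in current use can ask three questions. Which regime is best? How good is the best regime? Can the current regime be improved at all?

With a covariate taking $d$ values, learning a rule with regret $\rho$ requires at least of order $d/\rho^2$ observations [Kitagawa and Tetenov, 2018]. CausalSmith [2026] showed that the second question needs a factor $\log d$ fewer, for one decision between two arms under fixed overlap. This paper settles the second and third questions for every fixed number of stages and arms.

Write $L=\log(ed)$. For fixed $H,K,\epsilon$ and accuracy $\rho$ below a small constant, Theorem 4 gives the following necessary and sufficient orders of sample size.

| Task | One stage | Two or more stages |
|---|---|---|
| Estimate the optimal value within $\rho$ | $d/(\rho^2L)$, known for two arms | $d/(\rho^2L)$ |
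| Test zero regret against regret $\rho$ | $d/(\rho L)+d/(\rho^2L^3)$ | $d/(\rho^2L)$ |

At one stage, testing saves a further factor $\min\{1/\rho,L^2\}$ over estimation. The null places every treatment contrast on one side of zero. The cusp of the maximum is then an endpoint of the null range, where polynomials have quadratically finer resolution. A second stage removes this advantage, because a deviation at the first stage leads into a new optimization problem whose value must itself be estimated.

The hardest step is to estimate that value at the sharp rate. The usual large-alphabet method approximates each summand of an additive functional by a polynomial. A multistage value is not additive. Its maxima are nested, it involves of order $d^2$ unknown transition probabilities, and one state can influence many others.

The estimator here runs smoothed value iteration on $O(L)$ subsample sizes and combines the answers with explicit signed weights. The central fact is Lemma 4. The expected output, as a function of the Poisson sample size $t$, has bias $O(\sqrt{d/|t|})$ on the whole half-plane $\operatorname{Re}t>0$. A contour integral then extrapolates from sample sizes below $n$ to the accuracy of sample size $nL$.

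Sections 2–5 contain related work, the model, the results and a discussion. Proofs are in the appendices.

## 2 Related work

The closest result is CausalSmith [2026], which proves the estimation rate for $H=1$, $K=2$ and fixed $\epsilon$. It builds on the approximation and moment-matching methods of Lepski et al. [1999], Cai and Low [2011] and Jiao et al. [2018]. Zeng et al. [2024] treat average effects in the same discrete model. Koch et al. [2026] study one-stage optimal values in a Gaussian sequence model. Kong et al. [2020] separate value estimation from policy learning in linear contextual bandits. None of these treats nested decisions.

Inference for optimal values has mostly been studied under nuisance-rate or margin conditions that permit normal limits [Luedtke and van der Laan, 2016, Chen et al., 2023, Lu et al., 2026]. Smoothing the maximum is a standard device there. The bounds below remain informative when most states never appear in the sample.

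Tests of whether any subgroup benefits go back to Gail and Simon [1985]; see also Lee et al. [2013] and Li and Brunskill [2026]. Bastani et al. [2026] compare detecting an improving policy with finding one. In Gaussian white noise, Juditsky and Nemirovski [2002] show that testing positivity is as hard as estimation up to logarithmic factors. The present one-stage result finds the exact logarithmic powers in the discrete observational model, together with a separate sparse regime.

Hao et al. [2018] and Hao and Orlitsky [2019] construct estimators that mimic a larger sample for *additive* properties. Extrapolation in sample size appears in Good and Toulmin [1956] and in the generalized jackknife [Schucany et al., 1971, Jiao and Han, 2020]. Theorem 1 obtains the full logarithmic gain for a non-additive class.

Several other ingredients are borrowed:

- The exponential weights are the Bayesian bootstrap [Rubin, 1981]. After Poissonization they give the transition law of Feller's [1951] diffusion.
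- The backward propagation of an uncertainty level resembles exploration bonuses [Azar et al., 2017].
- Complex Poisson parameters are used by Jacquet and Szpankowski [1998], and complex-analytic extrapolation bounds by Polyanskiy et al. [2017].
- The endpoint growth of Chebyshev polynomials is used for support estimation by Wu and Yang [2019].
- Oscillating perturbations are standard in deconvolution lower bounds [Butucea and Tsybakov, 2008].

## 3 Setup and assumptions

Let $n,H\ge1$, $d,K\ge2$, $0<\epsilon\le1/K$ and $L=\log(ed)$. The letters $c,C$ denote positive absolute constants, and $c_K,C_K$ depend only on $K$. Their values may change between lines.

A trajectory is $O=(X_h,A_h,Y_h)_{h\le H}$, with state $X_h\in[d]$, arm $A_h\in[K]$ and outcome $Y_h\in[0,1]$. Put $X_{H+1}=1$. States of probability zero are ignored.

**Assumption 1.** [`ass:sampling`] (Sampling) *The data are $n$ independent trajectories with common law $\mathbb P$.*

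**Assumption 2.** [`ass:overlap`] (Overlap) *For all $h,x,a$, $\mathbb P(A_h=a\mid X_h=x)\ge\epsilon$.*

Let $\mathcal D$ be the class of laws satisfying Assumption 2.

**Definition 1.** [`def:nested-value`] (Nested value) *An aggregator is a map $\mathcal A:\mathbb R^K\to\mathbb R$ with $\mathcal A(0)=0$ and $|\mathcal A(u)-\mathcal A(u')|\le\|u-u'\|_\infty$. Given known aggregators $\mathcal A_{h,x}$, put $V_{H+1}=0$ and*

$$
Q_h(x,a)=E\{Y_h+V_{h+1}(X_{h+1})\mid X_h=x,A_h=a\},\qquad V_h(x)=\mathcal A_{h,x}(Q_h(x,\cdot)).
$$

*The nested value is $\Psi_{\mathcal A}=EV_1(X_1)\in[-H,H]$.*

**Definition 2.** [`def:regret`] (Optimal value and regret) *The optimal value $\Psi$ is the nested value for $\mathcal A_{h,x}(u)=\max_au_a$. For a given regime $\pi_h:[d]\to[K]$, the value $\Psi^\pi$ is the nested value for $\mathcal A_{h,x}(u)=u_{\pi_h(x)}$. Its regret is $\Delta=\Psi-\Psi^\pi\in[0,H]$.*

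After relabelling arms within each state, assume that $\pi$ always chooses arm $K$. If arms index pairs of moves and $\mathcal A$ is the value of a matrix game, Definition 1 gives the value of a zero-sum Markov game.

These are the causal values under consistency, sequential exchangeability and the Markov property of the state [Robins, 1986, Murphy, 2003]. The Markov property is automatic if the state records the whole history, in which case $d$ counts histories. The upper bounds concern the observed-law functionals and need none of these conditions. The lower bounds use Markov decision processes with binary outcomes, which satisfy all of them.

**Definition 3.** [`def:minimax`] (Risk and separation) *The minimax risk is $\mathfrak R=\inf_{\widehat\Psi}\sup_{\mathcal D}E(\widehat\Psi-\Psi)^2$. The minimax separation $\rho^*$ is the infimum of those $\rho>0$ for which some test satisfies*

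$$
\sup_{\mathcal D:\,\Delta=0}\Pr(\text{reject})+\sup_{\mathcal D:\,\Delta\ge\rho}\Pr(\text{accept})\le\tfrac12 .
$$

*Procedures may be randomized, and an empty supremum is zero.*

**Definition 4.** [`def:sites`] (Sites and records) *For $h\ge1$, let $\mathcal S_h$ be the set of sites $s=(h,x,a)$, with masses $\nu_s=\mathbb P(X_h=x,A_h=a)$ and values $Q_s=Q_h(x,a)$. A trajectory leaves the record $(Y,X')=(Y_h,X_{h+1})$ at the site it visits. Stage $0$ has one site $o$, with $\nu_o=1$, record $(0,X_1)$ and $Q_o=\Psi_{\mathcal A}$. The law of a record at $s$ is $P_s$.*

## 4 Main results

The estimator propagates pairs $z=(v,\sigma)$, consisting of a value and a smoothing level. It computes only with real pairs, but its analysis uses complex ones. Put $\|z\|=|v|+|\sigma|$ and

$$
\Omega=\{(v,\sigma)\in\mathbb C^2:\ |\operatorname{Im}v|<\operatorname{Re}\sigma,\ \ |\operatorname{Im}\sigma|<2\operatorname{Re}\sigma\},\qquad
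\Omega(M)=\{z\in\Omega:\|z\|<M\}.
$$

The set $\Omega$ is an open convex cone.

**Definition 5.** [`def:smoother`] (Smoother) *For $\Lambda\ge1$, a $\Lambda$-smoother of $\mathcal A$ is a holomorphic map $G:\Omega^K\to\Omega$, real at real points, such that*

- *(S1) $\|G(z)-(\mathcal A(u),0)\|\le\Lambda\sum_a\|z_a-(u_a,0)\|$ for all $z\in\Omega^K$ and $u\in\mathbb R^K$;*
- *(S2) $\|G(z)-G(z')\|\le\Lambda\sum_a\|z_a-z'_a\|$ for all real $z,z'\in\Omega^K$.*

By Lemma 1, every aggregator has a smoother with $\Lambda=C_K$, and these smoothers are used below. For the maximum of two arms one can take

$$
G(z_1,z_2)=\Big(\tfrac12\big\{v_1+v_2+\sqrt{(v_1-v_2)^2+\sigma^2}\big\},\ 6\sigma\Big),\qquad\sigma=\sigma_1+\sigma_2. \tag{1}
$$

**Algorithm 1** (Jackknifed smooth value iteration). Let $\kappa$ be the absolute constant of Lemma 3.

1. Put $n_0=\lfloor n/(H+1)\rfloor$, $m=n_0/2$, $r=\lceil L/10\rceil$ and $M_h=(101K\Lambda)^{H-h}$. If $n_0=0$, output $0$. Otherwise form disjoint folds $0,\dots,H$ of size $n_0$.

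2. For $0<t\le m$, compute a statistic $T_t$ as follows. From fold $h$, take the stage-$h$ records of an independent $\mathrm{Pois}(t)$ number of trajectories, capped at $n_0$. Give the records independent standard exponential weights $E_i$.

3. Set $z_{H+1}=(0,0)$. For $h=H,\dots,0$ and each stage-$h$ site $s$, sum over its records to form
$$
S_s=\sum_iE_i,\qquad B_s=\sum_iE_i\{(Y_i,0)+z_{h+1}(X_i')\}.
$$
Put $q_s=\mathsf q_{M_h}(S_s,B_s)$, where
$$
\mathsf q_M(S,B)=\frac{B}{\kappa+S}+\Big(0,\ 10M\sqrt{\frac{\kappa}{\kappa+S}}\Big).
$$
For $h\ge1$, put $z_h(x)=G_{h,x}(q_{(h,x,1)},\dots,q_{(h,x,K)})$. Let $T_t$ be the first coordinate of $q_o$.

4. Output the projection $\widehat\Psi_{\mathcal A}$ of $\sum_{j=1}^rb_jT_{jm/r}$ onto $[-H,H]$, where
$$
b_j\propto(-1)^{r-j}\binom rj\binom{r+j}{j}\frac{j}{j+r^2},\qquad\sum_jb_j=1. \tag{2}
$$

The algorithm does not use $\epsilon$. For the optimal value it takes $O((n+HKd)L)$ arithmetic operations.

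**Theorem 1.** [`thm:nested-upper`] (Nested value risk bound) *Under Assumptions 1 and 2, for every family of aggregators,*

$$
E(\widehat\Psi_{\mathcal A}-\Psi_{\mathcal A})^2\le C_K^H\min\Big\{1,\frac{d}{n\epsilon^HL}\Big\}.
$$

The one-stage test compares each arm with arm $K$ through a $2\times2$ table. For a four-vector $\lambda$, write $D(\lambda)=\lambda_1\lambda_4-\lambda_2\lambda_3$ and $\Sigma(\lambda)=\lambda_1+\dots+\lambda_4$. Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$.

**Algorithm 2** (Chebyshev test for $H=1$). The absolute constants $c_0\le1$ and $C_0$ are chosen in Appendix D.

1. Put $m=n/200$, $\ell=16\log(800Kd)$ and $r=\lceil c_0L\rceil$. Take $\mathrm{Pois}(2m)$ observations, accepting if this number exceeds $n$. Replace each outcome $Y$ by a Bernoulli$(Y)$ draw. Split the observations by fair coins into a pilot sample and a main sample.

2. For each pair $(x,a)$ with $a<K$, count in cell $x$ the successes and failures of arm $a$, followed by those of arm $K$. Call the pilot vector $N'$ and the main vector $N$. Put $\hat\lambda=\Sigma(N')+\ell$ and $M=(\ell\hat\lambda)^{1/2}$.

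3. Reject if $D(N')>3\hat\lambda M$ for some pair. Discard pairs with $D(N')<-3\hat\lambda M$.

4. For each remaining pair put $\phi(z)=6Mr^{-2}\,\mathsf T_r^2(1+z/(6M))$ and
$$
F(\lambda)=\begin{cases}\phi(D(\lambda)/\hat\lambda),&\hat\lambda>3\ell,\\ \phi(z_1)+\phi(z_2),&\hat\lambda\le3\ell,\end{cases}
$$
where $z_1,z_2$ are the roots of $z^2+\Sigma(\lambda)z-D(\lambda)$. The second expression is symmetric in the roots, so $F$ is a polynomial in both cases. Obtain $\widehat F$ by replacing each power $\lambda_j^k$ by the falling factorial $(N_j)_k$.

5. Reject if $\sum\widehat F>C_0\Xi$, where $\Xi=Kr^{-2}\sqrt{d\ell(m+\ell d)}$. Otherwise accept.

The roots in step 4 deal with cells whose mass is too small to estimate. The larger root is comparable to $D/\Sigma$, yet the statistic never divides by $\Sigma$.

**Theorem 2.** [`thm:one-stage-test`] (One-stage test) *Let $H=1$. Under Assumptions 1 and 2, Algorithm 2 rejects with probability at most $0.1$ if $\Delta=0$. It rejects with probability at least $0.9$ if*

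$$
\Delta\ge\frac{C_K}{\epsilon}\Big\{\frac d{nL}+\sqrt{\frac d{nL^3}}\Big\}.
$$

**Theorem 3.** [`thm:lower`] (Lower bounds) *Under Assumption 1, over the class $\mathcal D$,*

$$
\mathfrak R\ge c_K\min\Big\{1,\frac d{n\epsilon^HL}\Big\},\qquad
\rho^*\ge c_K\begin{cases}\min\big\{1,\ d/(nL)+\sqrt{d/(nL^3)}\big\},&H=1,\\[2pt] \min\big\{1,\ \sqrt{d/(n\epsilon^HL)}\big\},&H\ge2.\end{cases}
$$

**Theorem 4.** [`thm:frontiers`] (Matched frontiers) *Under Assumption 1, over the class $\mathcal D$, the following hold for all $n\ge1$ and $d\ge2$. Constants depend only on the subscripts.*

- ***(Estimation.)*** *$\displaystyle\mathfrak R\asymp_{H,K}\min\Big\{1,\frac d{n\epsilon^HL}\Big\}$.*
- ***(Testing, $H=1$.)*** *$\displaystyle\rho^*\asymp_{K,\epsilon}\min\Big\{1,\frac d{nL}+\sqrt{\frac d{nL^3}}\Big\}$.*
- ***(Testing, $H\ge2$.)*** *$\rho^*\asymp_{H,K}\sqrt{\mathfrak R}$.*

## 5 Discussion and limitations

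Fix $H$, $K$ and $\epsilon$. Both $\mathfrak R$ and $\rho^*$ vanish exactly when $d/(nL)\to0$. This includes sample sizes $n=o(d)$, at which only a vanishing fraction of the states can be observed.

The two tasks differ in how quickly the error then falls. At one stage, for $d/L\le n\le dL$, the detectable regret has the order of the *square* of the estimation error. For $n\ge dL$ it is smaller than the estimation error by a factor of order $L$. Thresholding a minimax estimate of the regret at its worst-case error is thus suboptimal at one stage and rate-optimal at two or more.

### 5.1 Limitations and future work

The constant in Theorem 1 is exponential in $H$, and its dependence on $K$ is not claimed to be sharp. The constant $\kappa$ comes from an unoptimized proof, so the algorithms are not calibrated for practice. The dependence on $\epsilon$ is sharp for estimation and for multistage testing, but it is not determined for one-stage testing.

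The lower bounds concern the maximum, and particular other aggregators can be easier. The testing null is exact optimality from the initial distribution. The stronger multistage null, that $\pi$ is optimal from every state, may admit a faster rate. This remains open here.

# Appendices

## A Analytic ingredients for the upper bound

**Lemma 1.** [`lem:smoothers`] (Existence of smoothers) *The map (1) is a $9$-smoother of the binary maximum. Composing it along a balanced tree gives a $9^{\lceil\log_2K\rceil}$-smoother of the $K$-arm maximum. Every aggregator has a $C_K$-smoother.*

*Proof.* 1. Put $u=v_1-v_2$ and $x=|\operatorname{Re}u|$. Both $\sigma\pm iu$ have positive real part. Define the root in (1) as $w=\sqrt{\sigma+iu}\sqrt{\sigma-iu}$, which is holomorphic with $\operatorname{Re}w>0$. Then

$$|w^2-x^2|\le2x|\sigma|+2|\sigma|^2,\qquad|w+x|\ge\max\{x,|w-x|\}.$$

Hence $|w-x|\le4|\sigma|$. The first coordinate of (1) is therefore within $\frac52|\sigma|<6\operatorname{Re}\sigma$ of $\max_a\operatorname{Re}v_a$. This gives $G\in\Omega$ and (S1). Real differentiation gives (S2). Both constants multiply under composition.

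2. For a general aggregator, put $\sigma=2\sum_a\sigma_a$ and

$$
k_\sigma(y)=\frac{2\sigma^3}{\pi(\sigma^2+y^2)^2},\qquad v=\int_{\mathbb R^K}\mathcal A(y)\prod_ak_\sigma(y_a-v_a)\,dy.
$$

On $\Omega^K$ one has $|\sigma\pm i(y_a-v_a)|\ge c(|\sigma|+|y_a-\operatorname{Re}v_a|)$. Thus $v$ is holomorphic and $|k_\sigma(y_a-v_a)|\le Ck_{|\sigma|}(y_a-\operatorname{Re}v_a)$. Each kernel integrates to one, by continuation from real points. Hence $|v-\mathcal A((\operatorname{Re}v_a)_a)|\le C_K'|\sigma|$ for some constant $C'_K$.

The map $G=(v,3C_K'\sigma)$ takes values in $\Omega$ and satisfies (S1). At real points $v=E\mathcal A((v_a+\sigma\xi_a)_a)$ with independent $\xi_a\sim k_1$, which gives (S2). ∎

The next lemma concerns a compound Poisson law with complex intensity. Its total variation can be very large, but it acts boundedly on sufficiently smooth functions. Coordinates of $\mathbb R^5$ are numbered from $0$.

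**Lemma 2.** [`lem:complex-poisson`] (Complex compound Poisson bound) *Let $\lambda>0$, $|\theta|=1$ and $\operatorname{Re}\theta>0$. Let $U\in\mathbb R^5$ be random, with $U_0=1$ and $|U|\le2$. Let $\mu_1$ be the image of $\theta e^{-\theta u}1_{u>0}\,du\otimes\mathrm{Law}(U)$ under $(u,U)\mapsto uU$. Put*

$$
\mu=e^{-\lambda\theta}\sum_{N\ge0}\frac{(\lambda\theta)^N}{N!}\mu_1^{*N},\qquad x^*=\lambda EU,\qquad\tau=\sqrt{1+\lambda},\qquad W(x)=1+\frac{|x-x^*|}\tau .
$$

*If $f$ is smooth and $|\partial^\alpha f(x)|\le(1+|x|)^{-|\alpha|/2}W(x)^{51}$ for $|\alpha|\le126$, then $|\int f\,d\mu|\le C$.*

*Proof.* The complex measure $\mu$ has total mass one, and $|\mu|$ has all moments. For $p\in\mathbb C^5$ put $y=\sum_jp_jU_j$. If $\operatorname{Re}y\ge0$ almost surely, then

$$
\int e^{-p\cdot x}d\mu=\exp\Big(-\lambda E\frac{\theta y}{\theta+y}\Big),\qquad
\operatorname{Re}\frac{\theta y}{\theta+y}=\frac{\operatorname{Re}y+|y|^2\operatorname{Re}\theta}{|\theta+y|^2}\ge\frac{\operatorname{Re}y}{(1+|y|)^2}. \tag{3}
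$$

In particular, the Fourier transform of $\mu$ is bounded by one. Also $|x^*|\le2\tau^2$, and since $x_0^*=\lambda$,

$$x_0<\lambda/2\quad\Longrightarrow\quad W(x)\ge\tau/2. \tag{4}$$

Fix a smooth even function $\chi$, equal to one on the unit ball and zero outside radius two. Split $f=f_0+f_1$ with $f_0=f\chi(\cdot/\tau)$. Both parts obey the assumed derivative bounds up to a constant.

1. *The part near the origin.* On $|x|\le2\tau$ one has $W\le5\tau$. So $g=e^{x_0/\tau}f_0$ satisfies $|\hat g(\xi)|\le C\tau^{56}(1+|\xi|)^{-126}$. By (3) and $\lambda/\tau\ge\tau-1$,
$$
\Big|\int e^{-x_0/\tau+i\xi\cdot x}d\mu\Big|\le\exp\Big\{-\frac{\tau-1}{4(1+|\xi|)^2}\Big\}\le C\tau^{-56}(1+|\xi|)^{112}.
$$
Fourier inversion of $g$ gives $|\int f_0\,d\mu|\le C$.

2. *High frequencies.* Define $k$ by $\hat k(\xi)=\chi(8\xi)$. On the support of $f_1$ one has $|x|\ge\tau$ and $W\le4|x|$. Its derivatives of order $120$ are thus $O((1+|x|)^{-9})$ and integrable. Away from zero, the distribution $\hat f_1$ is therefore a function bounded by $C|\xi|^{-120}$. The Fourier transform of $f_1-f_1*k$ has $L^1$ norm at most $C$, so $|\int(f_1-f_1*k)\,d\mu|\le C$.

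3. *Low frequencies.* Write $\int f_1*k\,d\mu=\int F(u)J(u)\,du$, where $F(u)=f_1(x^*+\tau u)$ and $J(u)=\tau^5(\mu*k)(x^*+\tau u)$. By (3), with $y=-i\eta\cdot U/\tau$,
$$
I(\eta):=\int e^{i\eta\cdot u}J(u)\,du=\chi(8\eta/\tau)\,e^{\psi(\eta)},\qquad\psi(\eta)=\lambda E\frac{y^2}{\theta+y}.
$$
On the support of the cutoff, $|y|\le\frac12$. There $|e^\psi|\le1$ and $|\nabla\psi|\le C|\eta|$, and the higher derivatives of $\psi$ are bounded. Hence $|\partial^\alpha I|\le C(1+|\eta|)^{|\alpha|}$ for $|\alpha|\le120$.

    By (4), $\tau^2\le2W(x)(1+|x|)$ whenever $|x|\ge\tau$. Thus $|\partial^\alpha F|\le C(1+|u|)^{51+|\alpha|/2}$. All derivatives of $F_*=F/(1+|u|^2)^{60}$ up to order $126$ are then $O((1+|u|)^{-6})$. So $|\hat F_*(\eta)|\le C(1+|\eta|)^{-126}$, and
$$
\Big|\int FJ\Big|=(2\pi)^{-5}\Big|\int\hat F_*\,(1-\nabla^2)^{60}I\Big|\le C\int_{\mathbb R^5}(1+|\eta|)^{-6}d\eta\le C.\qquad∎
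$$

For a random pair $Z\in\overline\Omega$ with $\|Z\|\le M$, and independent copies $Z_i$, define

$$
\mathsf M_{\zeta,Z}\phi=e^{-\zeta}\sum_{N\ge0}\frac{\zeta^N}{N!}\,E\phi\Big(\mathsf q_M\Big(\sum_{i\le N}E_i,\sum_{i\le N}E_iZ_i\Big)\Big).
$$

For $\zeta>0$ this is the expectation over one site with $\mathrm{Pois}(\zeta)$ records. The next lemma shows that it still behaves like an expectation for complex $\zeta$. The coefficient of $a$ in the conclusion is exactly one, so the lemma can be applied at any number of sites without loss.

**Lemma 3.** [`lem:one-site`] (One-site inequality) *There is an absolute constant $\kappa\ge100$ with the following property. Let $\phi$ be holomorphic on $\Omega(100M)$ and satisfy $|\phi(z)|\le a+b\|z-z^0\|$ there, where $a,b\ge0$ and $z^0\in\mathbb C^2$. Then for $\operatorname{Re}\zeta>0$,*

$$
|\mathsf M_{\zeta,Z}\phi|\le a+b\Big\{\|EZ-z^0\|+12M\sqrt{\kappa/|\zeta|}\Big\}.
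$$

*Proof.* Rescale so that $M=1$. Constants in this proof do not depend on $\kappa$.

1. *Geometry.* For $x\in\mathbb C^5$ put $\Pi x=(x_1+ix_2,x_3+ix_4)$. Let $U\in\mathbb R^5$ satisfy $U_0=1$ and $\Pi U=Z$. It lies in the convex cone
$$\mathcal C=\{x\in\mathbb R^5:\Pi x\in\overline\Omega,\ \|\Pi x\|\le x_0\}.$$
For $\operatorname{Re}\theta>0$ put $q(x)=\mathsf q_1(\theta x_0,\theta\Pi x)$ and $\beta(x)=(1+\theta x_0/\kappa)^{-1/2}$. On $\mathcal C$,
$$q(x)=\bar z-\beta^2\bar z+(0,10\beta),\qquad|\beta|\le1,\qquad|\arg\beta|\le\pi/4,\qquad\|q(x)\|\le11,$$
where $\bar z=\Pi x/x_0\in\overline\Omega$ has norm at most one, and $\bar z=0$ at $x=0$.

    The cone $\Omega$ contains the open ball of radius $3|\beta|$ about $(0,10\beta)$. It also contains the open ball of radius $y/2$ about $(0,y)$ for $y>0$. Since $\overline\Omega+\Omega\subset\Omega$,
$$\text{the open ball of radius }2|\beta(x)|+y/2\text{ about }q(x)+(0,y)\text{ lies in }\Omega\qquad(x\in\mathcal C,\ y\ge0). \tag{5}$$

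2. *Rotating the weights.* For each $N$, the expression
$$\theta^N\int_{\mathbb R_+^N}e^{-\theta\sum u_i}\,E\phi\Big(q\Big(\sum u_iU_i\Big)\Big)du$$
is holomorphic in $\operatorname{Re}\theta>0$, by step 1. By scaling it is constant for real $\theta>0$, so it is constant throughout. Write $\zeta=\lambda\theta$ with $\lambda=|\zeta|$ from now on. In the notation of Lemma 2,
$$\mathsf M_{\zeta,Z}\phi=\int\phi\circ q\,d\mu .$$

3. *Displacement.* Put $z^*=q(x^*)$ and $\beta^*=|\beta(x^*)|$. Fix $x\in\mathcal C$ and $w\in\mathbb C^5$ with $|w|\le\sqrt{1+x_0}$, and write $W=W(x)$.

    Since $|w|\le(\kappa+x_0)/10$, the number $\kappa+\theta(x_0+w_0)$ avoids the negative axis and has modulus at least $(\kappa+x_0)/2$. So $q$ is holomorphic near $x+w$, with derivative at most $C/(\kappa+x_0)$. Also $|\beta(x)|^2\asymp\kappa/(\kappa+x_0)$. For large $\kappa$ it follows that
$$\|q(x+w)-q(x)\|\le C\kappa^{-1/2}|\beta(x)|\le|\beta(x)|. \tag{6}$$
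By (4) and the definition of $W$,
$$(4W^2)^{-1}\le\frac{\kappa+x_0}{\kappa+\lambda}\le W.$$
Put $z=q(x+w)$, $\varrho=\|z-z^*\|\le23$ and $\delta=\min\{\beta^*,|\beta(x)|\}$. Integrating the derivative along the segment from $x^*$ to $x$, and adding (6), gives
$$\varrho\le C\kappa^{-1/2}\beta^*W^3,\qquad\varrho/\delta\le C\kappa^{-1/2}W^4. \tag{7}$$

4. *A Harnack chain.* Multiply $\phi$ by a unimodular constant so that $\mathsf M_{\zeta,Z}\phi\ge0$. Put
$$A=a+b\|z^*-z^0\|,\qquad\Gamma=A-\operatorname{Re}\phi(z^*)\ge0 .$$
Join $z^*$ to $z$ through $z^*+(0,\varrho)$ and $z+(0,\varrho)$. By (5), (6) and convexity, a point of this path at added height $y$ is the center of a ball of radius $\delta+y/2$ in $\Omega$. These balls lie within distance $R=3\varrho+\delta\le70$ of $z^*$, hence inside $\Omega(100)$.

    On these balls $\psi=A+bR-\phi$ has nonnegative real part. Carathéodory's inequality bounds its derivative along the path by $2\operatorname{Re}\psi/(\delta+y/2)$. The integral of $(\delta+y/2)^{-1}$ along the path is at most $6\log(1+\varrho/(2\delta))$. Gronwall's inequality and (7) give
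$$|\phi(z)-\phi(z^*)|\le(\Gamma+bR)\Big\{\Big(1+\frac{\varrho}{2\delta}\Big)^{12}-1\Big\}\le C\kappa^{-1/2}(\Gamma+b\beta^*)W^{51}. \tag{8}$$

5. *A smooth extension.* Put $\eta(x)=(1+|x|^2)^{1/4}/100$. Let $k$ be a smooth probability density on the unit ball of $\mathbb R^5$, and set
$$\vartheta(x)=\int1\{\operatorname{dist}(y,\mathcal C)\le2\eta(y)\}\,\eta(x)^{-5}k\Big(\frac{y-x}{\eta(x)}\Big)dy .$$
Then $\vartheta=1$ on $\mathcal C$. Differentiating the kernel gives $|\partial^\alpha\vartheta|\le C_\alpha(1+|x|)^{-|\alpha|/2}$. Every point in its support has the form $x+w$ with $x\in\mathcal C$ and $|w|\le\frac12\sqrt{1+x_0}$. At such a point, $1+|x+w|\le C(1+x_0)$ and $W(x)\le2W(x+w)$.

    By Cauchy's estimates and (8), the function $\vartheta\cdot\{\phi\circ q-\phi(z^*)\}$, extended by zero, satisfies the hypothesis of Lemma 2 up to the factor $C\kappa^{-1/2}(\Gamma+b\beta^*)$.

6. *Conclusion.* The measure $\mu$ is supported on $\mathcal C$ and has mass one. For a large enough absolute $\kappa$, Lemma 2 therefore gives $|\mathsf M_{\zeta,Z}\phi-\phi(z^*)|\le\Gamma+b\beta^*$. Taking real parts yields $\mathsf M_{\zeta,Z}\phi\le A+b\beta^*$. Finally, $\|z^*-EZ\|\le11\beta^*$ and $\beta^*\le\sqrt{\kappa/|\zeta|}$. ∎

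In the next two lemmas the folds are infinite and the Poisson counts are not capped. The sites then receive independent $\mathrm{Pois}(t\nu_s)$ numbers of records. Define weights by

$$\omega_o=1,\qquad\omega_{(h+1,x,a)}=\sum_{s\in\mathcal S_h}\omega_sP_s(X'=x).$$

Induction and Assumption 2 give

$$\sum_{s\in\mathcal S_h}\omega_s=K^h,\qquad\epsilon^h\omega_s\le\nu_s\quad(s\in\mathcal S_h). \tag{9}$$

**Lemma 4.** [`lem:complex-bias`] (Bias at complex sample size) *The function $g(t)=ET_t$ extends to an entire function, and*

$$|g(t)-\Psi_{\mathcal A}|\le C_K^H\sqrt{\frac d{\epsilon^H|t|}}\qquad(\operatorname{Re}t>0).$$

*Proof.* 1. Let $q=(q_{s'})_{s'\in\mathcal S_{h+1}}$ have entries in $\Omega(100M_{h+1})$. For $s\in\mathcal S_h$ and $(Y,X')\sim P_s$, put

$$Z_s(q)=(Y,0)+G_{h+1,X'}\big((q_{(h+1,X',a)})_a\big).$$

For $h=H$ put $Z_s=(Y,0)$. Then $Z_s\in\overline\Omega$, and (S1) with $u=0$ gives $\|Z_s\|\le M_h$. In particular $T_t$ is bounded. Conditioning on the site counts expresses $g$ as a Poisson series with bounded coefficients, so $g$ is entire.

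2. Fix $t$ with $\operatorname{Re}t>0$, and put $F_0(v,\sigma)=v-\Psi_{\mathcal A}$. Define $F_{h+1}(q)$ by applying $\mathsf M_{t\nu_s,Z_s(q)}$, with $M=M_h$, to the variable $q_s$ of $F_h$, for every $s\in\mathcal S_h$. Each $F_h$ is bounded and holomorphic, by dominated convergence. All series converge absolutely, so $F_{H+1}=g(t)-\Psi_{\mathcal A}$.

3. We claim that

$$|F_h(q)|\le a_h+\Lambda^h\sum_{s\in\mathcal S_h}\omega_s\|q_s-(Q_s,0)\|,$$

where $\mathcal S_{H+1}=\varnothing$, $a_0=0$ and

$$a_{h+1}=a_h+12\Lambda^hM_h\sum_{s\in\mathcal S_h}\omega_s\sqrt{\kappa/(|t|\nu_s)}.$$

This is clear for $h=0$. Apply Lemma 3 to one variable at a time, holding the others fixed. It replaces $\|q_s-(Q_s,0)\|$ by $\|EZ_s-(Q_s,0)\|+12M_h\sqrt{\kappa/(|t|\nu_s)}$. The first term is zero when $h=H$. Otherwise (S1) bounds it by

$$\Lambda\sum_{x,a}P_s(X'=x)\,\|q_{(h+1,x,a)}-(Q_{h+1}(x,a),0)\|.$$

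The recursion for $\omega$ proves the claim. By (9) and Cauchy–Schwarz, $\sum_{s\in\mathcal S_h}\omega_s\nu_s^{-1/2}\le(dK^{h+1}/\epsilon^h)^{1/2}$. Summing over $h$ gives the lemma. ∎

**Lemma 5.** [`lem:variance`] (Variance at real sample size) *For $t>0$, $\operatorname{Var}T_t\le C_K^H/(t\epsilon^H)$.*

*Proof.* 1. Put $\hat P_s\psi=\sum_iE_i\psi(X_i')/(\kappa+S_s)$. Define $\hat\omega$ by the recursion for $\omega$, with $\hat P_s$ in place of $P_s$. For $s\in\mathcal S_h$, the weight $\hat\omega_s$ depends only on the folds before $h$.

Since $Ee^{-S_s}=e^{-t\nu_s/2}$, one has $\Pr(S_s\le t\nu_s/4)\le e^{-t\nu_s/4}$. Therefore

$$t\nu_s\,E(\kappa+S_s)^{-2}\le C/(1+t\nu_s). \tag{10}$$

2. Adding a record of weight $u$ at $s\in\mathcal S_h$ changes $q_s$ by at most $7M_hu/(\kappa+S_s)$. By (S2), it changes $T_t$ by at most $\Lambda^h\hat\omega_s$ times this amount. The Poisson Poincaré inequality, stated in Appendix C, and (10) give

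$$\operatorname{Var}T_t\le C_K^H\sum_s\frac{E\hat\omega_s^2}{1+t\nu_s}. \tag{11}$$

For $\psi\ge0$, the same addition changes $\hat P_s\psi$ by at most $u\{\psi(X')+\hat P_s\psi\}/(\kappa+S_s)$. Given the weights, $(\hat P_s\psi)^2$ has mean at most $P_s\psi^2$. Hence

$$0\le E\hat P_s\psi\le P_s\psi,\qquad\operatorname{Var}(\hat P_s\psi)\le CP_s\psi^2/(1+t\nu_s). \tag{12}$$

3. We claim that for all $\psi:\mathcal S_h\to[0,\infty)$,

$$E\Big(\sum_s\hat\omega_s\psi_s\Big)^2\le\Big(\sum_s\omega_s\psi_s\Big)^2+\frac{\gamma_h}{t\epsilon^H}\sum_s\omega_s\psi_s^2, \tag{13}$$

with $\gamma_0=0$ and $\gamma_{h+1}=K\{\gamma_h+C(1+\gamma_h)\}$. The case $h=0$ is trivial. Assume (13) at stage $h$. Taking $\psi$ to be an indicator and using (9) gives

$$\frac{E\hat\omega_s^2}{1+t\nu_s}\le\frac{(1+\gamma_h)\,\omega_s}{t\epsilon^H}. \tag{14}$$

For $\psi$ on $\mathcal S_{h+1}$, put $\bar\psi(x)=\sum_a\psi_{(h+1,x,a)}$. The sum to be bounded equals $\sum_{s\in\mathcal S_h}\hat\omega_s\hat P_s\bar\psi$, and its terms are independent given the earlier folds. By (12), its second moment is at most

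$$E\Big(\sum_s\hat\omega_sP_s\bar\psi\Big)^2+C\sum_s\frac{E\hat\omega_s^2}{1+t\nu_s}P_s\bar\psi^2 .$$

Now apply (13), (14) and $\bar\psi(x)^2\le K\sum_a\psi_{(h+1,x,a)}^2$. This proves (13) at stage $h+1$. Substituting (14) into (11) finishes the proof. ∎

**Lemma 6.** [`lem:extrapolation`] (Extrapolation) *The weights (2) are well defined, and $\sum_j|b_j|\le2\cdot8^r$. If $f$ is holomorphic on $\operatorname{Re}u>0$ with $|f(u)|\le B|u|^{-1/2}$, then $|\sum_jb_jf(j)|\le3B/r$.*

*Proof.* Put $\mathcal B(u)=\prod_{j=1}^r(u+j)/(u-j)$. The unnormalized weight $\tilde b_j$ in (2) is the residue of $\mathcal B(u)/(u+r^2)$ at $j$. All residues of this function sum to one. Hence

$$\sum_j\tilde b_j=1-\mathcal B(-r^2)\in[1-e^{-1},1].$$

Also $\sum_j|\tilde b_j|\le2^r4^r$, which gives the first assertion.

Integrate $f(u)\mathcal B(u)/(u+r^2)$ around the boundary of $\{\operatorname{Re}u>\delta,\ |u|<R\}$. Let $R\to\infty$ and then $\delta\to0$. Since $|\mathcal B|=1$ on the imaginary axis,

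$$\Big|\sum_j\tilde b_jf(j)\Big|\le\frac B{2\pi}\int_{\mathbb R}\frac{dy}{\sqrt{|y|(y^2+r^4)}}\le\frac{4B}{\pi r}.$$

Dividing by $\sum_j\tilde b_j$ gives the result. ∎

## B Priors and lower-bound details

All lower bounds use one family of laws. Fix $1\le k\le d-1$, $u\in[0,\infty)^k$ and $v\in[0,1]$. Put $\gamma=K\epsilon\le1$. Define a last-stage table on the cells $x\in[k]$, with probabilities proportional to the following masses.

| Observation in cell $x$ | Mass |
|---|---|
| Arm 1, outcome 1 | $\epsilon$ |
| Arm 1, outcome 0 | $\epsilon u_x$ |
| Each arm $a\ge2$, with a fair-coin outcome | $\epsilon u_x+(1-\epsilon)/(K-1)$ |

Cell $x$ has mass $1+\gamma u_x$, and each arm has mass at least $\epsilon(1+u_x)$. So overlap holds. The optimal value of the table is $\frac12+J(u)$, where

$$J(u)=\frac{\sum_x\varphi(u_x)}{\sum_x(1+\gamma u_x)},\qquad\varphi(u)=\frac{1+\gamma u}{2(1+u)}(1-u)_+ .$$

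For $H=1$ the law is this table, and $\Delta=J$.

For $H\ge2$, units start in state $1$. Outside the table, arm $1$ has propensity $\epsilon$ and the other arms share the remainder equally. Before stage $H$, any arm other than $1$ leads to the absorbing state $d$. A unit that always receives arm $1$ stays in state $1$ until it enters the table at stage $H$. Outcomes outside the table are zero, except that leaving at stage $1$ pays a Bernoulli$(v)$ outcome. This law belongs to $\mathcal D$, and

$$\Psi=\max\{v,\tfrac12+J\},\qquad\Delta=(\tfrac12+J-v)_+ . \tag{15}$$

**Lemma 7.** [`lem:count-reduction`] (Reduction to counts) *Put $m=1000(n\epsilon^{H-1}+1)$ and $\lambda=\gamma m/k$. From independent counts $N_x\sim\mathrm{Pois}(\lambda u_x)$, a Markov kernel not depending on $u$ simulates the $n$ trajectories within total variation $0.01$.*

*Proof.* Consider a Poisson process whose intensity is $m/k$ times the masses in the table. It is obtained by randomly labelling the $N_x$ points in each cell and adding a process whose law is free of $u$. Its size is Poisson with mean at least $m$. Given the size, its points in random order are i.i.d. draws from the table.

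The trajectories require an independent $\mathrm{Bin}(n,\epsilon^{H-1})$ number of such draws, and all their other features have a law free of $u$. This binomial exceeds $m/2$ with probability at most $0.002$. The Poisson size is below $m/2$ with probability at most $4/m\le0.004$. ∎

Say that two priors $\Pi_0,\Pi_1$ on $u$ *hide a gap $g$ at $J_0$* if their mixture laws for $(N_x)$ are within total variation $0.01$, while

$$\Pi_0(J\le J_0)\ge0.98,\qquad\Pi_1(J\ge J_0+g)\ge0.98 .$$

**Lemma 8.** [`lem:priors`] (Indistinguishable priors) *There is an absolute constant $k_0$ such that, for every $\lambda>0$, there are priors hiding each of the following gaps.*

- *(a) If $k\ge k_0$, the gap $c\min\{1,(\lambda L)^{-1/2}\}$ at some $J_0\in[0,\frac12]$.*
- *(b) If $k\ge k_0$, the gap $c\min\{1,(\lambda L)^{-1}+(\lambda L^3)^{-1/2}\}$ at $0$.*
- *(c) If $k=1$, the gap $c\min\{1,\lambda^{-1/2}\}$ at $0$.*

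*Proof.* Let $f$ be the probability density proportional to $\{\sin(\xi/16)/\xi\}^8$. It is entire and has a finite fourth moment. Its Fourier transform is nonnegative and supported in $[-\frac12,\frac12]$. For $R>0$, $z\in\mathbb C$ and $p_j(z)=e^{-z}z^j/j!$,

$$\int|f(y+iR)|\,dy\le Ce^{R/2},\qquad\sum_j|p_j(z)|=e^{|z|-\operatorname{Re}z}. \tag{16}$$

Take $R=C_1L$ with $C_1$ a large absolute constant. Then take $c_1$ sufficiently small. In (a) and (b) the coordinates $u_x$ are i.i.d.

1. *Part (a), closeness.* Put $\delta^2=c_1\min\{1,(\lambda L)^{-1}\}$ and $u=(1-\delta\xi)^2$. Give $\xi$ the density $(1+\cos\xi)f$ under $\Pi_0$ and $(1-\cos\xi)f$ under $\Pi_1$. These are probability densities because $\hat f(1)=0$. The $\ell_1$ distance between the one-cell mixtures is at most
$$2\sum_j\Big|\int p_j(\lambda u)e^{i\xi}f(\xi)\,d\xi\Big|.$$
Shift the contour to $\operatorname{Im}\xi=R$. There $z=\lambda u$ satisfies $|z|-\operatorname{Re}z=2\lambda\delta^2R^2\le R/4$. By (16), the distance is at most $Ce^{-R/4}$. For $k\le d$ cells it is at most $Cde^{-R/4}\le0.01$.

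2. *Part (a), separation.* Uniformly in $\xi$,
$$\varphi(u)=\tfrac{1+\gamma}2\delta\xi_++O(\delta^2\xi^2),\qquad1\le1+\gamma u=1+\gamma+O(\delta|\xi|+\delta^2\xi^2).$$
With probability at least $0.99$, $k^{-1}\sum_x\xi_x^2\le C$. On that event $J=\frac\delta{2k}\sum_x(\xi_x)_++O(\delta^2)$.

    The identity $|\xi|=\pi^{-1}\int(1-\cos w\xi)w^{-2}dw$ gives
$$E_1\xi_+-E_0\xi_+=-\int|\xi|\cos\xi\,f(\xi)\,d\xi=\frac1{2\pi}\int\frac{\hat f(w-1)+\hat f(w+1)}{w^2}\,dw>0 .$$
Take $J_0=\frac\delta4(E_0\xi_++E_1\xi_+)$. Chebyshev's inequality proves (a) for large $k_0$ and small $c_1$.

3. *Part (b), construction.* Now put
$$\delta=c_1\min\big[1,\max\{(\lambda L)^{-1},(\lambda L^3)^{-1/2}\}\big],\qquad u=1+\delta\xi^2,\qquad f_R(\xi)=\frac{f(\xi)e^{-\xi^2/(8R)}}{1+\xi^2}.$$
Let $\mu_0=(1+\cos\xi)f_R\,d\xi$ on the real line. Let $\mu_1$ be $f_R\,d\xi$ plus an atom at $\xi=i$ of mass $\pi e^{-1}f(i)e^{1/(8R)}$. This atom corresponds to the real value $u=1-\delta$. Its mass and both total masses lie between positive absolute constants. Normalizing $\mu_0$ and $\mu_1$ defines the priors.

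    Under $\Pi_0$, every $u_x\ge1$, so $J=0$. Under $\Pi_1$, $\Pr(u=1-\delta)\ge c$ and $Eu\le C$, while $\varphi(1-\delta)\ge\delta/4$. For large $k_0$, the inequalities of Chebyshev and Markov give $J\ge c\delta$ with probability at least $0.98$.

4. *Part (b), closeness.* The atom exactly cancels the residue at $i$, so
$$\int p_j(\lambda u)\,d(\mu_0-\mu_1)=\int_{\operatorname{Im}\xi=R}p_j(\lambda u)e^{i\xi}f_R(\xi)\,d\xi .$$
Write $\xi=y+iR$ and $z=\lambda u$. If $\lambda\le L$, then $|z|-\operatorname{Re}z\le2\lambda\delta R^2\le R/8$. If $\lambda>L$, then $\delta R^2\le\frac12$ and $\operatorname{Re}z\ge\lambda/2$, so
$$|z|-\operatorname{Re}z\le(\operatorname{Im}z)^2/\lambda=4\lambda\delta^2R^2y^2\le y^2/(8R).$$
Also $|f_R(\xi)|\le|f(\xi)|e^{R/8-y^2/(8R)}$. In both cases (16) bounds the $\ell_1$ distance by $Ce^{-R/4}$. Normalization changes this by a constant factor, and the product bound follows as in step 1.

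5. *Part (c).* Compare $u=1$ with $u=(1-\delta)^2$, where $\delta=0.01\min\{1,\lambda^{-1/2}\}$. The Hellinger affinity of the counts is $e^{-\lambda\delta^2/2}$, so their total variation distance is at most $\sqrt\lambda\,\delta\le0.01$. The two values of $J$ are $0$ and at least $\delta/4$. ∎

## C Verification note

The proofs in this paper have not been machine-checked. They use no theorem of CausalSmith [2026]. Beyond elementary probability, Fourier inversion and Cauchy's theorem, they rely on two standard results.

- **Poisson Poincaré inequality** [Last and Penrose, 2018, Theorem 18.7]. If $\eta$ is a Poisson process with finite intensity measure $\Theta$ and $F(\eta)$ is square integrable, then $\operatorname{Var}F(\eta)\le\int E\{F(\eta+\delta_y)-F(\eta)\}^2\,\Theta(dy)$.
- **Carathéodory's inequality.** If $\psi$ is holomorphic with nonnegative real part on the disc $|z|<\delta$, then $|\psi'(0)|\le2\operatorname{Re}\psi(0)/\delta$.

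## D Proofs of the main results

*Proof of Theorem 1.* The loss is at most $4H^2$. Since $d\ge L$, this settles the case $n_0=0$. Otherwise $m\ge n/(4H+4)$.

1. First remove the caps. By Lemma 4, the function $f(u)=g(um/r)-\Psi_{\mathcal A}$ satisfies the hypothesis of Lemma 6 with $B=C_K^H\sqrt{dr/(m\epsilon^H)}$. So the squared bias of $\sum_jb_jT_{jm/r}$ is at most $C_K^Hd/(m\epsilon^Hr)$.

2. By Minkowski's inequality and Lemmas 5 and 6, its variance is at most $C_K^H\,r64^r/(m\epsilon^H)$. Since $64^r\le64(ed)^{0.42}$, one has $r64^r\le Cd/L$. Projection does not increase the loss.

3. By Chebyshev's inequality, some Poisson draw exceeds $n_0=2m$ with probability at most $r(H+1)/m$. Restoring the caps adds at most $4H^2r(H+1)/m$ to the risk. Since $r\le Cd/L$, all three terms are at most $C_K^Hd/(n\epsilon^HL)$. ∎

*Proof of Theorem 2.* The Poisson draw exceeds $n$ with probability at most $0.01$, so it suffices to study the uncapped experiment. For a pair $(x,a)$, the vectors $N$ and $N'$ are independent. They have independent Poisson coordinates with a common mean vector $\lambda$. Write $D=D(\lambda)$ and $\Sigma=\Sigma(\lambda)$. Then

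$$D=(\lambda_1+\lambda_2)(\lambda_3+\lambda_4)\{Q_1(x,a)-Q_1(x,K)\},\qquad|D|\le\Sigma^2/4 .$$

If $\Delta=0$, every pair has $D\le0$. In general, with $0/0=0$, overlap gives

$$\sum_{x,a}D_+/\Sigma\ge\epsilon m\Delta/2. \tag{17}$$

1. *The pilot.* The Chernoff bound gives $\Pr(|\sqrt{N'_j}-\sqrt{\lambda_j}|\ge y)\le2e^{-y^2}$. With probability at least $0.99$, all these deviations are at most $\sqrt\ell/4$. Condition on such a pilot. For every pair, $|N_j'-\lambda_j|\le M$ and
$$\Sigma\le2\hat\lambda,\qquad\hat\lambda\le2\Sigma+\tfrac32\ell,\qquad|D(N')-D|\le3\hat\lambda M .$$
So step 3 of the algorithm does not reject under the null, and every discarded pair has $D<0$. If step 3 does not reject, each remaining pair has $|D|\le6\hat\lambda M$. Also
$$\sum_{x,a}M^2\le2K\ell(m+\ell d). \tag{18}$$

2. *The mean.* The function $\phi$ is nonnegative on $\mathbb R$ and at most $6M/r^2$ on $[-6M,0]$. Since $\mathsf T_r(1+y)\ge1+r^2y$ for $y\ge0$, it satisfies $\phi(z)\ge z$ for $z\ge0$.

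    If $\hat\lambda>3\ell$, then $\hat\lambda\le4\Sigma$. If $\hat\lambda\le3\ell$, then $\Sigma\le2\sqrt3M$. In the latter case both roots are real and lie in $[-6M,6M]$. They are nonpositive when $D\le0$. When $D>0$, the larger root is
$$\frac{2D}{\Sigma+\sqrt{\Sigma^2+4D}}\ge\frac D{4\Sigma}.$$
In both cases $F(\lambda)\ge D_+/(4\Sigma)$, and $F(\lambda)\le12M/r^2$ if $D\le0$.

    The statistic $\widehat F$ is unbiased for $F(\lambda)$. By (18) and Cauchy–Schwarz, $E\sum\widehat F\le17\Xi$ under the null. By (17), $E\sum\widehat F\ge\epsilon m\Delta/8$ in general.

3. *The variance.* For a Poisson count with mean $\lambda_j$, one has $E(1+s)^{N_j}(1+s')^{N_j}=e^{\lambda_j(s+s'+ss')}$. Comparing coefficients gives
$$E\widehat F^2=\sum_\alpha\frac{\lambda^\alpha}{\alpha!}\{\partial^\alpha F(\lambda)\}^2 .$$
The degree of $F$ is at most $4r$. On the complex polydisc of radius $M$ about $\lambda$, one has $|D|\le10\hat\lambda M$, and the arguments of $\phi$ are at most $CM$ in modulus. So $|F|\le C^rM$ there, and Cauchy's estimates give $|\partial^\alpha F(\lambda)|\le\alpha!\,C^rM^{1-|\alpha|}$.

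    For $|\alpha|\le4r$, one has $\alpha!\,\lambda^\alpha M^{-2|\alpha|}\le(8r/\ell)^{|\alpha|}\le1$. Hence $E\widehat F^2\le C^rM^2$, after enlarging $C$. Different cells are independent, so (18) gives
$$\operatorname{Var}\sum\widehat F\le KC^r\sum M^2\le2C^rr^4\,\Xi^2/d\le C'\Xi^2$$
with $C'$ absolute, provided $c_0$ is small enough.

4. *The errors.* For large $C_0$, Chebyshev's inequality bounds the conditional error probability by $0.01$. This holds both under the null and when $\epsilon m\Delta/8\ge2C_0\Xi$. Finally,
$$\Xi/m\le C_K\Big\{\frac d{nL}+\sqrt{\frac d{nL^3}}\Big\}.\qquad∎$$

*Proof of Theorem 3.* Suppose that two priors hide a gap $g$ at $J_0$. By Lemma 7, their mixture laws for the trajectories are within total variation $0.03$. Every test of $J\le J_0$ against $J\ge J_0+g$ therefore has worst-case error probabilities summing to at least $0.93$.

1. *Estimation.* Take $v=0$, so that $\Psi=\frac12+J$. Thresholding an estimator at $\frac12+J_0+g/2$ and applying Markov's inequality gives $\mathfrak R\ge0.93\,g^2/8$.

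2. *Testing with $H\ge2$.* Take $v=\frac12+J_0$. By (15), the two hypotheses become $\Delta=0$ and $\Delta\ge g$. Hence $\rho^*\ge g$.

3. *Testing with $H=1$.* Here $\Delta=J$, so $\rho^*\ge g$ whenever $J_0=0$.

4. *The gaps.* If $d>k_0$, take $k=d-1$, so that $\lambda\le C_K(n\epsilon^H+1)/d$. Use Lemma 8(a) in steps 1 and 2, and Lemma 8(b) in step 3. Since $d\ge L$ and $n\ge1$, this gives the stated bounds. If $d\le k_0$, take $k=1$ and use Lemma 8(c). Its gap is at least $c_K\min\{1,(n\epsilon^H)^{-1/2}\}$, which suffices for bounded $d$. ∎

*Proof of Theorem 4.* The lower bounds are Theorem 3. The upper bound on $\mathfrak R$ is Theorem 1. The one-stage bound on $\rho^*$ follows from Theorem 2 and $\rho^*\le H$.

For $H\ge2$, apply Theorem 1 to both $\Psi$ and $\Psi^\pi$. The difference $\widehat\Delta$ of the two estimators has mean squared error at most $B^2=C_K^H\min\{1,d/(n\epsilon^HL)\}$. Reject when $\widehat\Delta>2B$. By Markov's inequality, each error probability is at most $1/4$ at separation $4B$. ∎
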